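# Likelihood landscape of a misspecified latent model on the space of trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phylogenies are usually estimated by maximizing the likelihood of a substitution model that is known to be wrong. We prove that this recovers the tree, however many leaves it has, when the branches are short. Suppose that each edge carries a substitution with probability between $f$ and $g$, where $f\ge g^{2-\varepsilon}$ and $g$ is below a constant independent of the tree. The true process need not be Markov, stationary or reversible: it only has to satisfy an upper bound on joint substitutions and a lower bound on divergence. Fit the Cavender–Farris–Neyman or Jukes–Cantor model, or any mixture of symmetric models with bounded rates, with unrestricted branch lengths. Then the true topology is the unique global maximizer given $O(f^{-1}\log(2g/f)\log n)$ sites, even if a small fraction of them is corrupted. The exponent $2$ is sharp for every estimator. Symmetry is also necessary: each fixed reversible model with unequal state frequencies is inconsistent on some trees with comparable and arbitrarily short branches.

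## 1 Introduction

Given observations $x^{(1)},\dots,x^{(m)}$ and a family of distributions $(P_\theta)$, the maximum likelihood estimator maximizes
$$\ell(\theta)=\frac1m\sum_{j=1}^m\log P_\theta(x^{(j)}).$$
If the data come from a member of the family, Jensen's inequality puts the maximum of $\mathbb E\,\ell$ at the truth, and consistency follows under mild conditions [17]. Otherwise the estimator approaches the Kullback–Leibler projection of the true law onto the family [18]. General theory does not say which features of the true law survive this projection.

In phylogenetics the feature of interest is a tree topology, and the fitted family is always a simplification. Substitution rates vary among sites and lineages, and base composition drifts over time. Maximum likelihood is consistent under the correct model [3], but the rigorous results under a wrong model are largely negative. Ignoring rate variation can cause inconsistency on four leaves [4]. So can site-specific changes of branch lengths [10], even arbitrarily small ones [16]. A mixture on one tree can also reproduce exactly the leaf distribution of another [12].

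Nevertheless, the choice of model often has little effect on the estimated topology, and even the Jukes–Cantor model performs well [1]. One classical explanation is that, on a fixed tree with vanishing branch lengths, almost every site changes at most once, so that likelihood behaves like parsimony [8]. This requires the *total* length of the tree to be small. In a large tree with short branches, a typical site changes many times. Such a tree also contains quartets with long pendant paths and a short interior edge, the shape behind the classical counterexamples.

In this work we show that short individual branches suffice. To our knowledge, this is the first guarantee for maximum likelihood under a misspecified substitution model whose conditions on the branch lengths do not depend on the tree.

### 1.1 The fitted model

All topologies are unrooted binary trees with leaf set $[n]$, where $n\ge4$. Fix $q\ge2$ states and a constant $K\ge1$. Let $\mathcal Q$ be the set of symmetric $q\times q$ rate matrices with off-diagonal entries in $[1/K,K]$. For $Q\in\mathcal Q$, write $\psi_t=e^{tQ}$.

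A topology $T'$ with lengths $t\in[0,\infty]^{E(T')}$ gives a leaf pattern $x\in[q]^n$ the probability
$$P^Q_{T',t}(x)=\frac1q\sum_{\tau}\prod_{e\in E(T')}\psi_{t_e}(\tau_e).$$
Here $\tau$ ranges over the vertex labelings that extend $x$, and $\tau_e$ is the pair of states at the ends of $e$. For a probability measure $\nu$ on $\mathcal Q$, put $P^\nu_{T',t}=\int P^Q_{T',t}\,d\nu(Q)$. This class includes the Cavender–Farris–Neyman (CFN), Jukes–Cantor and Kimura models, with or without discrete gamma rate categories.

### 1.2 The maximum likelihood landscape

For an alignment with columns $x^{(1)},\dots,x^{(m)}$, define
$$\ell_\nu(T',t)=\frac1m\sum_{j=1}^m\log P^\nu_{T',t}(x^{(j)}),\qquad \ell_\nu(T')=\sup_t\ell_\nu(T',t).$$
A maximum likelihood topology is a maximizer of $\ell_\nu(T')$.

Roch and Sly [14] proved that $O(\log n)$ sites suffice below the Kesten–Stigum threshold, when the model is correct and branch lengths are discretized. Their proof bounds the error of the likelihood ratio test by the error of any other test. That comparison needs the true law to be one of the two hypotheses, so it is unavailable here.

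We use a topological version of their blow-up distance. An *overlay* of $T'$ on $T$ identifies the leaves by their labels and the internal vertices by an arbitrary bijection. Let $\Delta(T,T')$ be the least number of edges of $T$ missing from $T'$ in an overlay. It is zero exactly when the topologies coincide.

### 1.3 The landscape on a fixed tree

Our starting point is the work of Clancy, Lyu and Roch [5] on a known topology. For the CFN model with all substitution probabilities of order $\delta$, they showed that the entries of the population Hessian decay exponentially with the distance between edges. They deduced strong concavity on a box whose size does not depend on the tree. Finite-sample consequences appear in [6]. A main input is their theorem with Sly [7] that ancestral reconstruction tolerates wrong branch lengths.

These results suggest that the likelihood stays local when its parameters are wrong. We develop that idea when the process and the topology are wrong as well.

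### 1.4 Contribution

1. (*Robustness*; Thm. 1) With short branches and $f\ge g^{2-\varepsilon}$, the true topology maximizes the misspecified likelihood. Every competitor loses in proportion to its distance from the truth. Logarithmically many sites suffice, and some may be corrupted.
2. (*Sharp exponent*; Thm. 3(i)) At $f=g^2$ the topology is not identifiable in the same class of processes.
3. (*Necessity of symmetry*; Thm. 3(ii)) Among fixed reversible rate matrices with positive rates, robustness holds exactly for those with uniform stationary distribution.

### 1.5 Organization

Section 2 states the results and sketches the analysis. Section 3 contains preliminary lemmas. Section 4 proves Theorem 1 from three technical lemmas, which are established in Section 5. Section 6 proves Proposition 2 and Theorem 3.

## 2 Statement of main results

### 2.1 Assumptions

Let $T$ be the true topology. A *site* is a random labeling $\sigma\in[q]^{V(T)}$, of which only the leaf states are observed. Sites are independent and identically distributed.

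Let $F=F(\sigma)$ be the set of edges whose ends have different states, and put $p_e=\mathbb P(e\in F)$. The *weight* of an edge set $S$ is $p(S)=\sum_{e\in S}p_e$. Write $[u,v]$ for the edge set of the path from $u$ to $v$.

**Assumption 1** (True process).

- **(A0)** $f\le p_e\le g$ for every edge $e$.
- **(A1)** $\mathbb P(S\subseteq F)\le\prod_{e\in S}(Kp_e)$ for every edge set $S$.
- **(A2)** $\mathbb P(\sigma_u\ne\sigma_v)\ge K^{-1}\min\{1,p([u,v])\}$ for all vertices $u,v$.

Condition (A1) limits the clustering of substitutions, and (A2) excludes complete convergence of distant lineages. The constant $K$ may be arbitrarily large, so the true process need not be close to the fitted one.

### 2.2 Comments on notation

In Sections 3–5, the letters $C,c$ denote positive constants that depend only on $q,K,\varepsilon$ and may change from line to line. They do not depend on the constant $C_0$ below, which is chosen after them. We then take $g$ sufficiently small. A term $o(1)$ tends to zero with $g$, uniformly in the tree and the process.

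### 2.3 Misspecified likelihood landscape

**Theorem 1** (Robustness of the maximum likelihood topology). *For $q\ge2$, $K\ge1$ and $\varepsilon\in(0,1)$, there are $g_0,c_0,C_0>0$ with the following property. Suppose Assumption 1 holds with $g\le g_0$ and $f\ge g^{2-\varepsilon}$. Let $\alpha\in(0,1)$, and suppose that*
$$m\ge\zeta^{-1}\log(n/\alpha),\qquad\text{where }\ \zeta=\frac{f}{C_0\log(2g/f)}.$$
*Then, with probability at least $1-\alpha$,*
$$\ell_\nu(T')\le\ell_\nu(T)-c_0\,f\log(1/g)\,\Delta(T,T')\tag{1}$$
*for every topology $T'$, every $\nu$, and every alignment obtained by altering at most $\zeta m$ of the sampled columns. In particular, $T$ is the unique maximum likelihood topology.*

Since (1) holds for all $\nu$ at once, the rate matrices and mixture weights may be fitted to the same data.

In the regime of [5], where $f$ and $g$ are both of order $\delta$, the theorem needs $O(\delta^{-1}\log n)$ sites. Under the CFN model, this many are needed just for every edge to carry a substitution. The permitted corruption is similarly limited: altering order $fm$ columns can erase all substitutions on a shortest edge.

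The constants are not optimized. The theorem concerns the global maximum and makes no claim about a particular search heuristic.

### 2.4 Applications and sharpness

Assumption 1 covers the usual sources of misspecification.

**Proposition 2** (Mixtures of Markov processes). *Root $T$ at any vertex. Suppose that, given an arbitrary latent variable, $\sigma$ is a Markov chain on $T$. Let $K_0\ge1$ and $0<b_e\le1/(4qK_0)$. Suppose that the off-diagonal transition probabilities on $e$ are at most $K_0b_e$, and that the smallest of them has mean at least $b_e/K_0$. Then $b_e/K_0\le p_e\le qK_0b_e$, and (A1)–(A2) hold with $K$ depending only on $q,K_0$.*

This allows invariable sites, bounded rate variation across sites, rates that switch on and off along lineages, and different nonreversible matrices on different edges.

The next theorem shows that the two main restrictions in Theorem 1 are needed. For a reversible rate matrix $Q$, the law $P^Q_{T',t}$ is defined with the root drawn from the stationary distribution of $Q$.

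**Theorem 3** (Sharpness).

**(i)** (*The exponent*) *For every $g\le1/4$, there are site laws on two different four-leaf topologies that satisfy Assumption 1 with $K=2$ and $f=g^2$ and have the same leaf distribution.*

**(ii)** (*Symmetry*) *Fix a reversible $Q$ with positive off-diagonal entries and nonuniform stationary distribution. There are $K,c_1>0$ such that, for every sufficiently small $g$, some Markov process on a tree $T$ satisfies Assumption 1 with $f\ge g/K$, and yet*
$$\sup_t\mathbb E\log P^Q_{T',t}\ \ge\ \sup_t\mathbb E\log P^Q_{T,t}+c_1$$
*for another topology $T'$. Maximum likelihood under $Q$ is then inconsistent.*

Part (i) is an elementary form of the mimicking phenomenon of [12], at the scale of the Felsenstein zone [9]. Attraction between lineages of similar composition is also well known [11]. The point of part (ii) is that shortening the branches does not remove it, although every fixed symmetric model with positive rates recovers the tree from the same data.

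### 2.5 Sketch of analysis

Given any competitor $(T',t')$, we construct better branch lengths on $T$. The gain from repairing one wrong edge does not grow with $n$, so the contributions of the common parts of the two trees must cancel.

We first isolate a *kernel* containing the places where the competitor has a wrong edge or an unreasonable length. This resembles the subtree and chain reductions of [2]. A Peierls argument [13] shows that the rest of the tree nearly pins the boundary of the kernel to its true states. This step is our counterpart of the reconstruction theorem of [7].

We then cut the competitor's kernel into pieces on which substitutions are rare. If a true edge is represented correctly in exactly one piece, we copy its fitted length and its contribution cancels to first order. Apart from a few exceptions near the cuts, any other true edge has too short a representative or needs two changes in the competitor. Two changes cost almost $2\log(1/g)$, whereas one change on $T$ costs at most about $(2-\varepsilon)\log(1/g)$. This is where the exponent $2$ enters.

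## 3 Preliminary lemmas

Throughout the proof of Theorem 1, put
$$a=\varepsilon/10,\quad L=\log(1/g),\quad \Lambda=\log(2g/f),\quad R=\lceil2/a\rceil,$$
$$h=g^{1-a},\quad z=g^{1-2a},\quad W=g^{2a},\quad M=\lceil g^{4a-1}\rceil,\quad \gamma_e=\frac1{gp_e}.$$
Since $f\ge g^{2-10a}$ and $a<1/10$,
$$z\le g^{4/5},\qquad 1\le\gamma_e\le g^{-3},\qquad z^2\gamma_e\le g^{6a-1},\qquad z^2\le p_eg^a.\tag{2}$$

For any rate matrix with off-diagonal entries in $[1/K,K]$,
$$\psi_t(i,i)\ge e^{-Ct},\qquad ct\le\psi_t(i,j)\le Ct\qquad(i\ne j,\ t\le1),\tag{3}$$
$$\max_{i,j}\psi_t(i,j)\le e^{-c\min(t,1)}\qquad(t\ge0).\tag{4}$$
The bounds (3) follow by considering zero jumps, one jump, and at least one jump. They give (4) for $t\le1$ because rows sum to one. For $t>1$, every entry of $\psi_t$ is an average of entries of $\psi_1$.

We use four standard facts.

- **(T1)** A connected vertex set in a tree, consisting of $i$ vertices of degree three and $j$ of degree one, has $i-j+2$ outgoing edges.
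- **(T2)** In a graph of degree at most four, fix $l$ vertices. At most $C^{s+l}$ vertex sets of size $s$ have one of these vertices in every component.
- **(T3)** Map a finite set $B$ to the vertices of a tree. If the edges induce distinct bipartitions of $B$ with nonempty sides, these bipartitions determine the labeled tree up to isomorphism [15, Thm. 3.1.4].
- **(T4)** A family of sets is *cross-free* if any two members are nested, are disjoint, or cover the ground set. Its members are then sides of edges of one labeled tree [15, Thm. 3.1.4]. Hence a cross-free family of nonempty proper subsets of an $(r+1)$-set has at most $4r$ members.

We next collect all the facts needed about the data. Extend each altered column arbitrarily to the internal vertices. Write $\widehat{\mathbb E}$ and $\widehat{\mathbb P}$ for averages over the resulting $m$ labelings, and let $\hat p_e=\widehat{\mathbb P}(e\in F)$.

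A vertex $v$ is *crowded* if some connected vertex set $D\ni v$ of $T$ meets at least $\max\{2,|D|/10\}$ edges of $F$. For edge sets $X\subseteq A$, define
$$Y_{A,X}=\begin{cases}|F\cap A|&\text{if }|F\cap A|>R,\text{ or if }|F\cap A|\ge2\text{ and }F\cap X\ne\emptyset,\\0&\text{otherwise.}\end{cases}$$

**Lemma 4** (Empirical bounds). *With probability at least $1-\alpha$, the following hold for every permitted alteration.*

- **(E1)** *$p_e/2\le\hat p_e\le2p_e$ for all $e$.*
- **(E2)** *$\widehat{\mathbb P}(v\text{ is crowded})$ and $\widehat{\mathbb P}(e,e'\in F)$ are at most $C(g^2+\zeta)$, for all $v$ and all $e\ne e'$.*
- **(E3)** *If $A$ is connected, $p(A)\le2W$ and $X\subseteq A$, then $\widehat{\mathbb E}Y_{A,X}\le C\big(Wp(X)+(g^2+\zeta)|A|\big)$.*
- **(E4)** *If a vertex set $B$ spans a subtree of weight greater than $W$, then $\widehat{\mathbb P}(\sigma\text{ is not constant on }B)\ge cW$.*

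*Proof.* An alteration changes each frequency by at most $\zeta$, and changes $\widehat{\mathbb E}Y_{A,X}$ by at most $\zeta|A|$. For large $C_0$, Chernoff bounds and a union bound give (E1). By (A2), they also give
$$\widehat{\mathbb P}(\sigma_u\ne\sigma_v)\ge W/(2K)\quad\text{whenever }p([u,v])\ge W.\tag{5}$$

If $\mathbb Ee^Y\le1+\mu$, Markov's inequality shows that the mean of $m$ independent copies of $Y$ exceeds $\mu+\lambda$ with probability at most $e^{-m\lambda}$. By (A1) and (T2), a vertex is crowded with probability at most
$$\sum_{s\ge1}C^s(Kg)^{\max(2,s/10)}\le Cg^2.$$
Two given edges both change with probability at most $K^2g^2$. Taking $\lambda=C\zeta$ gives (E2). Similarly,
$$\mathbb Ee^{Y_{A,X}}-1\le\sum_{i>R}(2eKW)^i+eKp(X)\sum_{i\ge1}(2eKW)^i\le C(g^2+Wp(X)).$$
There are at most $nC^s$ pairs $(A,X)$ with $|A|=s$. Taking $\lambda=C\zeta|A|$ with a sufficiently large constant gives (E3).

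For (E4), we are done by (5) if two vertices of $B$ are joined by a path of weight at least $W$. Otherwise, add the vertices of $B$ one at a time until they span a subtree $A$ with $W<p(A)\le2W$. Exactly one change on $A$ makes $\sigma$ nonconstant on $B$. Since $|A|\le2W/f$, this happens with frequency
$$\sum_{e\in A}\hat p_e-\widehat{\mathbb E}Y_{A,A}\ge\frac W2-CW\Big(W+\frac{g^2+\zeta}f\Big)\ge\frac W4.\qquad\square$$

For a binary tree with leaf set $B$ and given lengths, let $Z_B(s)$ be the sum of $\prod_e\psi_{t_e}(\tau_e)$ over the labelings that extend $s\in[q]^B$. We allow a single edge, and a single vertex with $Z_B=1$. As $Z_B(s)$ is the probability of $s$ given one of its coordinates,
$$Z_B(s)\le1,\qquad\sum_sZ_B(s)=q.\tag{6}$$

**Lemma 5** (Short trees). *Suppose all lengths are at most $h$, $|B|h\le1$, and $s$ is not constant. Then $Z_B(s)\le Ch$, and the labelings with at least two changes contribute at most $Ch^2$.*

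*Proof.* Let $\tau^0$ extend $s$ with the least number $l\ge1$ of changes. Given another extension $\tau$, let $D_1$ be the union of the components of $\{\tau\ne\tau^0\}$ that meet an edge on which $\tau^0$ changes. Let $\tau^1$ equal $\tau$ on $D_1$ and $\tau^0$ elsewhere. It has some number $j\ge l$ of changes.

Every edge leaving $D_1$ changes under $\tau^0$ or $\tau^1$, so $|D_1|\le2j$ by (T1). By (T2), there are at most $C^j$ choices of $\tau^1$.

Each remaining component $D$ adds at least $|D|+2$ changes, and each change contributes a factor at most $Ch$. The nonempty collections of remaining components therefore contribute a total factor at most $\exp(C|B|h^3)-1\le Ch^2$. Summing $(Ch)^j$ over $j\ge1$, or over $j\ge2$, gives both claims. $\square$

## 4 Proof of Theorem 1

Fix $T'\ne T$ and lengths $t'$. In an overlay, call an edge $e$ of $T$ *kept* if it is also an edge of $T'$ and
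$$p_eg^a\le t'_e\le h.$$
Choose an overlay that minimizes the number $d$ of edges of $T$ that are not kept. Then $d\ge\Delta(T,T')\ge1$. We will construct lengths $t$ on $T$ such that, under (E1)–(E4),
$$\ell_\nu(T,t)-\ell_\nu(T',t')\ge cfLd.\tag{7}$$
Taking the supremum over $t'$ then gives (1). The rest of the argument is deterministic.

### 4.1 The kernel

Start with the set $V_0$ of all internal endpoints of edges that are not kept. Add the branch vertices of the subtree of $T$ that they span. Now $|V_0|\le4d$, and every component of $T-V_0$ has one or two edges to $V_0$.

At most $4d$ components have two such edges. The *spine* of such a component is the path inside it between those two edges. Call a spine *balanced* if it has more than $2R$ edges and its first $R$ and last $R$ edges together carry at most $1/20$ of its weight.

While some spine is not balanced, enlarge $V_0$ as follows. If the spine has at most $2R$ edges, add all its vertices. Otherwise add its first $R$ and last $R$ vertices. The second operation applies only to spines of weight below $40Rg$. It multiplies the weight by less than $19/20$ and leaves weight at least $f$. The process therefore ends with
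$$k:=|V_0|\le C\Lambda d.\tag{8}$$

We call $V_0$ the *kernel*. A *terminal* is a vertex outside $V_0$ with a $T$-neighbor in $V_0$. This neighbor is unique. Each component of $T-V_0$ contains either one terminal or two terminals joined by a balanced spine.

Let $U$ be the set of edges of $T$ that meet $V_0$, and let $O=E(T)\setminus U$. All edges of $O$ are kept. Put $U'=E(T')\setminus O$. Every vertex has the same degree in $U$ and $U'$, so both are binary forests whose leaves are the terminals. Each has at most $3k$ edges and at most $3k$ leaves.

### 4.2 Cutting the competitor into pieces

To *cut* an edge of a binary forest, delete it and suppress the resulting vertices of degree two, adding the lengths of merged edges. By (4) and the semigroup property, cutting an edge of length $t$ gives
$$Z_{\rm before}(s)\le e^{-c\min(t,1)}Z_{\rm after}(s),\tag{9}$$
where $Z$ for a forest is the product over its components.

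We cut $U'$ in two phases.

1. While a component has more than $3M$ terminals, cut an edge that leaves at least $M$ on each side. This takes $r_1\le3k/M$ cuts.
2. While an edge has length greater than $h$, cut it. Let $r_2$ be the number of these cuts.

The resulting trees are the *pieces*. We name each by its terminal set $B$. Its lengths are at most $h$, and $|B|h\le6g^{3a}$.

Let $S_B$ be the edge set of the subtree of $T$ spanned by $B$. Call $B$ *wide* if $p(S_B)>W$, and *narrow* otherwise. Set
$$r=r_1+r_2+\sum_{B\text{ wide}}|B|,\qquad \kappa_e=\#\{B\text{ narrow}:e\in S_B\}.$$
At most $2r$ pieces are single vertices.

An edge $e\in S_B$ induces a bipartition of $B$. If an edge of the piece induces the same bipartition, it is unique, and we call it the *partner* of $e$. We classify the edges $e\in U$ as follows.

- The edge is *lost* if $\kappa_e=0$. It is also lost if $\kappa_e=1$ and another edge $e'\in U$ with $\kappa_{e'}=1$ induces the same bipartition of the same narrow piece.
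- The edge is *matched* if it is not lost, $\kappa_e=1$, and it has a partner of length at least $p_eg^a$ in its narrow piece.
- Otherwise the edge is *broken*.

Distinct matched edges have distinct partners. Call an edge $e\in O$ *crossed* if $\kappa_e\ge1$. If $S_B$ contains an edge of $O$, that edge lies on a spine, and $S_B$ contains the whole spine.

We can now define the lengths on $T$:
$$t_e=\begin{cases}t'_e&\text{if }e\in O,\\ \text{the length of the partner of }e&\text{if }e\text{ is matched},\\ p_e&\text{if }e\text{ is lost or broken}.\end{cases}$$

### 4.3 Three technical lemmas

**Lemma 6** (Counting). *At most $10r$ edges are lost, and*
$$d\le C\big(r+\#\{\text{broken edges}\}+\#\{\text{crossed edges}\}\big).$$

Fix a labeling $\sigma$ with leaf pattern $x$. For terminal states $s$, let $Z_O(s)$ be the sum of $\prod_{e\in O}\psi_{t_e}(\tau_e)$ over labelings of $V(T)\setminus V_0$ that agree with $s$ and $x$. We write $Z_O(\sigma)$ and $Z_B(\sigma)$ when the terminal states are those of $\sigma$.

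For a terminal $v$, let $N_v$ consist of the edges on paths in $O$ that start at $v$ and have at most four edges. These sets are disjoint and have at most $30$ elements. If $v$ is not crowded, then $|F\cap N_v|\le1$. For a sufficiently large constant $C_1$, define
$$\omega_v=\begin{cases}g^{-4}&\text{if }v\text{ is crowded},\\ C_1z^2\prod_{e\in F\cap N_v}\gamma_e&\text{otherwise}.\end{cases}$$

**Lemma 7** (Pinning the terminals). *For all $Q\in\mathcal Q$, $\sigma$ and $s$,*
$$Z_O(s)\le Z_O(\sigma)\prod_{v:\,s_v\ne\sigma_v}\omega_v.$$

For a piece $B$, put
$$G_B=\sum_{s\in[q]^B}Z_B(s)\prod_{v\in B:\,s_v\ne\sigma_v}\omega_v,\qquad H_B=\inf_{Q\in\mathcal Q}\Big(-\log G_B+\sum_{e\text{ matched in }B}\log\psi_{t_e}(\sigma_e)\Big).$$
The sum over matched edges is empty if $B$ is wide. Also put
$$N_B=\bigcup_{v\in B}N_v,\qquad A_B=S_B\cup N_B,\qquad X_B=\{e\in S_B:e\text{ is not matched}\},$$
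$$\beta_e=\begin{cases}\log(1/p_e)+aL/2&\text{if }e\text{ is broken and }\kappa_e=1,\\ -2L&\text{if }e\text{ is among the first or last }R\text{ edges of a spine},\\ (1-2a)L&\text{otherwise}.\end{cases}$$

**Lemma 8** (Contribution of a piece). *Assume (E1)–(E4).*

**(i)** *If $B$ is wide, then $\widehat{\mathbb E}H_B\ge cWL$.*

**(ii)** *If $|B|=1$, then $\widehat{\mathbb E}H_B\ge-CgL$.*

**(iii)** *If $B$ is narrow and $|B|\ge2$, then*
$$\widehat{\mathbb E}H_B\ge\sum_{e\in X_B}\hat p_e\beta_e-CLWp(X_B)-C|A_B|(g^{2-6a}+L\zeta).$$

### 4.4 Proof of Theorem 1 assuming Lemmas 6–8

For every $Q$,
$$qP^Q_{T',t'}(x)=\sum_sZ_{U'}(s)Z_O(s),\qquad qP^Q_{T,t}(x)\ge Z_O(\sigma)\prod_{e\in U}\psi_{t_e}(\sigma_e).$$
By (9) and Lemma 7, the first expression is at most $e^{-chr_2}Z_O(\sigma)\prod_BG_B$. For a lost or broken edge, (3) gives
$$\log\psi_{p_e}(\sigma_e)\ge-Cp_e-\mathbf 1_{\{e\in F\}}\big(\log(1/p_e)+C\big).$$
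We thus obtain a lower bound on the likelihood ratio of each site that does not depend on $Q$. The same bound therefore holds for the mixtures. Writing $\Gamma$ for the left side of (7) and averaging,
$$\Gamma\ge chr_2+\sum_B\widehat{\mathbb E}H_B-\sum_{e\text{ lost or broken}}\hat p_e\big(\log(1/p_e)+C\big).\tag{10}$$

Insert Lemma 8 and collect the main terms.

- A broken edge with $\kappa_e=1$ contributes $\hat p_e(aL/2-C)$.
- A broken edge with $\kappa_e\ge2$ contributes at least $\hat p_e(3a\kappa_eL-C)$, because $\log(1/p_e)\le(2-10a)L\le\kappa_e(1-5a)L$.
- Each occurrence of a spine $I$ in a narrow span contributes at least $\big(\tfrac45\cdot\tfrac12\cdot\tfrac{19}{20}-2\cdot2\cdot\tfrac1{20}\big)Lp(I)\ge Lp(I)/6$, by balance and (E1).
- The lost edges and the one-vertex pieces together contribute at least $-CgLr$.

Let $\Sigma=\sum\kappa_ep_e$, the sum being over broken and crossed edges. The first three contributions total at least $cL\Sigma$. For the error terms, Lemma 6 and the definitions give
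$$\sum_{B\text{ narrow}}p(X_B)\le\Sigma+10gr,\qquad\sum_{B\text{ narrow}}|A_B|\le Ck+\Sigma/f.$$
Since $g^{2-6a}\le fg^{4a}$ and $\Lambda\le2L$, we have $g^{2-6a}+L\zeta\le2fL/(C_0\Lambda)$ for small $g$. Let $w$ be the number of wide pieces. Using (8) and $W=o(1)$, inequality (10) becomes
$$\Gamma\ge chr_2+cWLw-CgLr+cL\Sigma-\frac C{C_0}L(fd+\Sigma).$$

Now $gL=o(h)$, $gM=o(W)$ and $r-r_1\le r_2+3Mw$. Hence the first two terms are at least any fixed multiple of $gL(r-r_1)$. Moreover,
$$gr_1\le3kg^{2-4a}\le C\Lambda g^{6a}fd=o(fd).$$
It follows that
$$\Gamma\ge cL(gr+\Sigma)-\big(C/C_0+o(1)\big)L(fd+\Sigma).$$
Every broken or crossed edge adds at least $f$ to $\Sigma$, so Lemma 6 gives $fd\le C(gr+\Sigma)$. Choosing $C_0$ large and then $g_0$ small proves (7). $\square$

## 5 Proof of key technical lemmas

### 5.1 Proof of Lemma 6

**Lost edges.** Form a graph on $V(T)\setminus V_0$ by taking the edges of $O$ and joining the terminals of each narrow piece to one another. Call its components *blocks*. The corresponding graph for the uncut forest $U'$ is connected, because $T'$ is. Each cut adds at most one component, and discarding a wide piece $B$ adds fewer than $|B|$. So there are at most $r+1$ blocks.

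If $e\in U$ and $\kappa_e=0$, no block has vertices on both sides of $e$. These edges thus induce distinct cross-free bipartitions of the blocks. By (T4), there are at most $2r$ of them.

Group the other lost edges by their narrow piece $B$ and the bipartition of $B$ that they induce. The edges of one group lie along a path. For two consecutive edges $e_1,e_2$ of a group, call the component of $T-\{e_1,e_2\}$ between them their *middle*.

A middle contains a leaf of $T$, omits another, and contains no vertex of $B$. Neither $e_1$ nor $e_2$ lies in $O$ or in the span of another narrow piece. Hence the vertices of the middle outside $V_0$ form a nonempty proper union of blocks.

Different pairs give different leaf sets. To see this, root $T$ at a leaf of the middle. The omitted leaves form a disjoint union of two clades, and a set has at most one such representation in a rooted binary tree.

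The middles are also cross-free. If two pairs share an edge, their middles are disjoint. Otherwise no edge of one pair lies on the path between the edges of the other, since it would then belong to that group and contradict consecutiveness. Each pair therefore lies in one component left by deleting the other. If one pair lies outside the other's middle, the middles are nested or disjoint. If each lies in the other's middle, the middles cover $T$.

By (T4) there are at most $4r$ pairs. They account for at most $8r$ further lost edges.

**The bound on $d$.** Call a matched edge *intact* if its partner is an original edge of $U'$. A cut creates at most two merged edges, so at most $2r$ matched edges are not intact.

Suppose that all three edges at $v\in V_0$ are intact. Since $v$ is not a terminal, a span containing one of these edges contains two. Each has $\kappa_e=1$, so all three belong to the same narrow span $S_B$. They divide $B$ into three nonempty parts. By (T3) and (T1), their partners meet at one vertex $v'\in V_0$. The map $v\mapsto v'$ is injective, since distinct edges have distinct partners.

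Form a new overlay by placing each such $v'$ on $v$, extending this to a permutation of $V_0$, and fixing all other vertices. The edges of $O$ remain kept. An intact edge between two of the chosen vertices now coincides with its partner, and so is kept.

The same holds for an edge from a chosen vertex to a terminal $u$ that meets no crossed edge. Indeed, $u$ is then a leaf of the span, and the partner is the pendant edge of the piece at $u$.

Thus every edge that is not kept is a non-intact edge of $U$, is adjacent to one, or is adjacent to a crossed edge. The minimality of $d$ gives the claim. $\square$

### 5.2 Proof of Lemma 7

If $s$ disagrees with $\sigma$ at a leaf of $T$, then $Z_O(s)=0$. An internal terminal meets two edges of $O$, and all their transition probabilities lie in $[g^2,1]$. Changing its state therefore changes $Z_O$ by a factor at most $g^{-4}$. We may thus assume that $s$ differs from $\sigma$ only at internal terminals that are not crowded.

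Let $D$ be a connected set of internal vertices outside $V_0$ that contains $j\in\{1,2\}$ terminals. By (T1), exactly $|D|+2-j$ edges of $O$ leave $D$. Change $\sigma$ at every vertex of $D$. By (3), the factor of an edge of $O$ meeting $D$ is multiplied by at most

- $C/(p_eg^a)=Ch\gamma_e$, if $e\in F$;
- $Ch$, if $e\notin F$ and $e$ leaves $D$;
- $C$, otherwise.

Let $\gamma(D)$ be the product of $\gamma_e$ over the edges of $F\cap O$ that meet $D$. Summing over the new states, the total relative weight satisfies
$$w(D)\le C^{|D|}h^{|D|+2-j}\gamma(D).$$

If $j=1$, this is at most $z^{|D|+1}\gamma(D)$. If $j=2$, split $D$ at a fixed middle edge of the spine into sets $D_1,D_2$, each with more than $R$ vertices. Since $C^sh^s\le z^{s+1}$ for $s\ge R$,
$$w(D)\le\prod_{i=1}^2z^{|D_i|+1}\gamma(D_i).$$

Put $\Omega_v=\sum_{D\ni v}z^{|D|+1}\gamma(D)$, summing over connected sets of internal vertices outside $V_0$. Given a labeling $\tau$ counted by $Z_O(s)$, reset to $\sigma$ the components of $\{\tau\ne\sigma\}$ that contain terminals. The result is counted by $Z_O(\sigma)$, and $\tau$ is determined by it and the erased components with their states.

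The sum $Z_O$ factors over the components of $T-V_0$. In $Z_O(s)/Z_O(\sigma)$, a component with one changed terminal $v$ contributes at most $\Omega_v$. One with two changed terminals $v,v'$ contributes at most $2\Omega_v\Omega_{v'}$, allowing for one or two erased sets.

It remains to show that $2\Omega_v\le\omega_v$. The sets with $|D|\le4$ contribute at most $Cz^2\prod_{e\in F\cap N_v}\gamma_e$. Since $v$ is not crowded, a set of size $s\ge5$ meets at most $\max(1,s/10)$ edges of $F$. By (2) and (T2), these sets contribute at most
$$z^2\sum_{s\ge5}C^sg^{\frac45(s-1)-3\max(1,s/10)}\le Cz^2.\qquad\square$$

### 5.3 Proof of Lemma 8

Let $\Xi$ be the number of crowded terminals in $B$. All estimates below are uniform in $Q$.

**General bounds.** By (6), $G_B\le\prod_{v\in B}(1+q\omega_v)$. The logarithm of the factor at $v$ is at most $5L$ if $v$ is crowded. Otherwise, by (2), it is at most $L$ if $F$ meets $N_v$, and at most $Cz^2$ if it does not. Therefore
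$$\log G_B\le5L\,\Xi+L|F\cap N_B|+C|B|z^2.\tag{11}$$
The second part of (6) gives
$$G_B\le Z_B(\sigma)+Cz^2\qquad\text{if }\Xi=0\text{ and }F\cap N_B=\emptyset.\tag{12}$$
Finally, (3) and $|B|h=o(1)$ give
$$\sum_{e\text{ matched in }B}\log\psi_{t_e}(\sigma_e)\ge-1-2L\,\#\{e\in F:e\text{ matched in }B\}.\tag{13}$$

**Parts (i) and (ii).** There are no matched edges in these cases. By (11), (12) and Lemma 5,
$$H_B\ge\tfrac L2\mathbf 1_{\{\sigma\text{ is not constant on }B\}}-CL\big(\Xi+|F\cap N_B|\big)-C|B|z^2.$$
By (E1) and (E2), the subtracted terms have average at most $C|B|gL$. This proves (ii). Part (i) follows from (E4), since $|B|g=o(W)$.

**Part (iii).** Every edge of $A_B\setminus X_B$ is either matched or belongs to $N_v$ for a unique $v\in B$. Define its *position* in the piece to be its partner in the first case and $v$ in the second.

Call two such edges *close* if a connected set of at most $5R$ vertices of the piece meets both positions. There are at most $C|B|$ close pairs. Let $\Pi$ count those contained in $F$, and put $\mathcal B=\Xi+\Pi+Y_{A_B,X_B}$. We claim that, for every $\sigma$,
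$$H_B\ge\sum_{e\in F\cap X_B}\beta_e-Cz^3\Big(|B|+\sum_{e\in F\cap A_B}\gamma_e\Big)-CL\,\mathcal B.\tag{14}$$

*Case 1: $\mathcal B\ge1$.* Then $|F\cap A_B|\le R+Y_{A_B,X_B}\le C\mathcal B$. Since $\beta_e\le3L$, the claim follows from (11) and (13).

*Case 2: $\mathcal B=0$ and $F\cap X_B\ne\emptyset$.* Then $F\cap A_B=\{e\}$ for some $e\in X_B$.

If $e\in N_B$, it is among the first or last four edges of a spine. In that case (11) and (13) give $H_B\ge-2L=\beta_e$.

If $e\notin N_B$, then (12) applies, and $\sigma$ is not constant on $B$. Lemma 5 gives $G_B\le Ch$, so $H_B\ge(1-2a)L$.

Suppose in addition that $e$ is broken and $\kappa_e=1$. Then $e$ has no partner, or its partner is shorter than $p_eg^a$. An extension with only one change must put that change on the partner. Hence Lemma 5, (12) and (2) give $G_B\le Cp_eg^a$, and so $H_B\ge\log(1/p_e)+aL/2$. In all situations $H_B\ge\beta_e$.

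*Case 3: $\mathcal B=0$ and $F\cap X_B=\emptyset$.* Contract the unmatched edges of $S_B$. In the piece, contract all edges other than the partners of matched edges. By (T3), the two resulting labeled trees are isomorphic.

Since $\sigma$ is constant on each contracted part of $S_B$, it transfers to a labeling $\tau^0$ of the piece. This labeling agrees with $\sigma$ on $B$. It changes only on the partners of matched edges in $F$, and each matched edge has the same end states as its partner. Its weight is therefore at most
$$\prod_{e\text{ matched in }B}\psi_{t_e}(\sigma_e).$$

View $G_B$ as a sum over labelings $\tau$ of all vertices of the piece, including the terminals. The weight of $\tau$ relative to $\tau^0$ is a product over the components of $\{\tau\ne\tau^0\}$. Let $w(D)$ be the total relative weight of all changes on exactly the connected set $D$. Then
$$G_B\le\prod_{e\text{ matched in }B}\psi_{t_e}(\sigma_e)\cdot\exp\Big(\sum_Dw(D)\Big).$$

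Suppose $D$ has $i$ internal vertices and $j$ terminals. It has $i-j+2$ outgoing edges, and the edge factors are bounded as in Section 5.2. Each terminal $v\in D$ also contributes $\omega_v=C_1z^2\prod_{e\in F\cap N_v}\gamma_e$. As $h\le z$ and $(i-j+2)+2j=|D|+2$,
$$w(D)\le C^{|D|}z^{|D|+2}\prod_e\gamma_e,$$
where the product runs over the edges of $F\cap A_B$ whose positions meet $D$.

By (T2), the sets meeting none of these positions contribute at most $C|B|z^3$. Those meeting exactly one contribute at most $Cz^3\sum_{e\in F\cap A_B}\gamma_e$.

Since $\mathcal B=0$, there are at most $R$ positions, and any set meeting two has more than $5R$ vertices. By (2), such sets contribute at most
$$|B|\sum_{s>5R}C^sz^{s+2}g^{-3R}\le C|B|z^3.$$
This completes the proof of (14).

We now average (14). By (E1), $\hat p_ez^3\gamma_e\le2g^{2-6a}$. By (E2), $\widehat{\mathbb E}(\Xi+\Pi)\le C|B|(g^2+\zeta)$. The set $A_B$ is connected and has weight at most $W+90Mg\le2W$, so (E3) applies. Since $|B|\le2|A_B|$ and $z^3+Lg^2\le g^{2-6a}$, part (iii) follows. $\square$

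## 6 Proof of Proposition 2 and Theorem 3

### 6.1 Proof of Proposition 2

Condition on the latent variable and reveal the states from the root. Each edge $e$ changes with conditional probability at most $qK_0b_e$. This probability is at least the smallest off-diagonal entry $\lambda_e$ of its transition matrix. This gives the bounds on $p_e$, and (A1) with $K=qK_0^2$.

For (A2), split $[u,v]$ at its vertex nearest the root. We may assume that the leg ending at $v$ has at least half the total $b$-weight. Put $b_0=1/(4qK_0)$. Let $I$ be the shortest final segment of that leg with $b(I)\ge b_0$, or the whole leg if there is none. Then $b(I)\le2b_0$.

Condition on the latent variable, on $\sigma_u$, and on the state at the top of $I$. If these two states differ, there is no change on $I$ with probability at least $1/2$. If they agree, there is exactly one change with probability at least $\frac12\sum_{e\in I}\lambda_e$. Since this sum is at most one,
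$$\mathbb P(\sigma_u\ne\sigma_v)\ge\frac12\sum_{e\in I}\mathbb E\lambda_e\ge\frac{\min\{b_0,\,b([u,v])/2\}}{2K_0}.$$
This is (A2) for a suitable $K$. $\square$

### 6.2 Proof of Theorem 3(i)

Use two states, assigned symmetrically. Give probability $g/2$ to each of the four bipartitions that separate one leaf from the rest. Give probability $g^2$ to each of $12|34$ and $13|24$. Otherwise let the pattern be constant.

On the tree $12|34$, realize the pattern $13|24$ by changes on the pendant edges of leaves $1$ and $3$. Realize every other nonconstant pattern by one change. The interior edge has $p_e=g^2$, and the pendant edges have $p_e\in[g/2,g]$.

Only one pair of edges can change together. It does so with probability $g^2$, so (A1) holds with $K=2$. The ends of a path differ with probability equal to its weight, unless the path contains that pair. In that case the weight is at least $g$ and the probability is smaller by $2g^2\le g/2$. Thus (A2) holds.

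Exchanging the labels $2$ and $3$ gives the same leaf law on the tree $13|24$. $\square$

### 6.3 Proof of Theorem 3(ii)

Let $\pi$ be the stationary distribution, and number the states so that $\pi_1>\pi_2$. In this proof $C,c$ depend only on $Q$. We fix a small $\eta>0$ and then let $g\to0$.

**The process.** Put $N=\lceil g^{-1}\log(1/\eta)\rceil$. Let $T$ consist of a path $v_0,\dots,v_{3N}$ with a pendant leaf at each inner vertex. Start at $v_0$ in state $2$, and use only states $1$ and $2$.

On the first $2N$ path edges, let $2\to1$ have probability $g$ and $1\to2$ have probability $\eta g$. Exchange these probabilities on the last $N$ path edges. On the remaining edges, let both probabilities equal $g$. Proposition 2, applied with two states, gives Assumption 1 with $f=\eta g$ and $K=K(\eta)\ge1/\eta$.

For $N\le i\le2N$ we have $\mathbb P(\sigma_{v_i}=2)\le(1-g)^N+\eta\le2\eta$. Likewise $\mathbb P(\sigma_{v_{3N}}=1)\le2\eta$.

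**Cutting the true tree.** Let $t$ maximize $\mathbb E\log P^Q_{T,t}$ over $[0,\infty]^{E(T)}$. Taking all lengths equal to $g$ and keeping only the true labeling shows that the maximum is at least $-CNg\log(1/g)$.

Choose at least $N/2$ disjoint pairs $\{v_i,v_{i+1}\}$ in the middle third of the path. To each pair assign three edges: the edge joining it and its two pendant edges. If one of these has length greater than $g^{0.9}$, then (4) shows that the two leaf states have conditional probability at most $e^{-cg^{0.9}}$ given all earlier leaves.

If this held for every pair, the log-likelihood would be at most $-cNg^{0.9}$, contradicting the lower bound. So some pair has all three lengths at most $g^{0.9}$.

For this pair, increase the length of $v_{i-1}v_i$ by $g$. Since $e^{(s+g)Q}\ge e^{-Cg}e^{sQ}$ entrywise, this lowers the log-likelihood by at most $Cg$. Let $P_1,P_2$ be the resulting fitted marginal laws of the leaves on the two sides of $v_{i+1}v_{i+2}$, with $v_0$ on the first side. Let $\mu$ be the fitted posterior at $v_{i+1}$ given the first side. By stationarity, the full pattern has fitted probability at most
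$$P_1(x_1)P_2(x_2)\sum_j\frac{\mu(j)}{\pi_j}.$$

With true probability at least $1-3\eta$, the two leaves of the chosen pair are both in state $1$. Given the earlier leaves, the fitted probability that these two leaves and $v_{i+1}$ are all in state $1$ is at least $cg$. Explaining the same two leaves with another state at $v_{i+1}$ needs two changes, and has probability at most $Cg^{1.8}$. Hence $\mu(1)=1-o(1)$ on this event, and
$$\sup_t\mathbb E\log P^Q_{T,t}\le\mathbb E\log(P_1P_2)+\log(1/\pi_1)+C\eta+o(1).\tag{15}$$

**Reconnecting it.** Cut the edge $v_{i+1}v_{i+2}$. Subdivide the edges at the leaves $v_0$ and $v_{3N}$ at distance zero from those leaves, and join the two new vertices by an edge of length $\eta$. By reversibility, the resulting binary tree $T'$ gives a pattern the probability
$$P_1(x_1)P_2(x_2)\,\frac{e^{\eta Q}(x_{v_0},x_{v_{3N}})}{\pi(x_{v_{3N}})}.$$
Both of these leaves are in state $2$ with probability at least $1-2\eta$. Therefore
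$$\sup_t\mathbb E\log P^Q_{T',t}\ge\mathbb E\log(P_1P_2)+\log(1/\pi_2)-C\eta\log(1/\eta).\tag{16}$$
For small $\eta$ and then small $g$, inequalities (15) and (16) give the claim with $c_1=\frac12\log(\pi_1/\pi_2)$.

Finally, fix this tree and let $m\to\infty$. Almost surely, each pattern has empirical frequency at least $1-o(1)$ times its probability. Log-probabilities are nonpositive, so the limit superior of the maximized empirical log-likelihood of $T$ is at most its population maximum. The empirical log-likelihood of the constructed $T'$ converges to a larger value. Thus, almost surely, $T$ is eventually not a maximum likelihood topology. $\square$
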